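\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{On the sharp momentum range and dimension-free convergence of adaptive deterministic block coordinate descent for linear least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adaptive deterministic block coordinate descent method with momentum (mADBCD) of Tan, Deng, Qiu and Guo. For a matrix with $n$ columns and condition number $\kappa$, their theorem guarantees in advance $O(n\kappa^2)$ iterations per digit, for a momentum parameter $\beta$ of order $1/(n\kappa^2)$. We improve this theorem without changing the method. First, we determine the exact worst-case convergence factor in terms of $\beta$ and the angle of the block step. Second, we remove the factor $n$. After a Gaussian perturbation of relative size $\lambda$ of any matrix, with high probability $O(\kappa^2/\lambda^2)$ iterations per digit suffice for all right-hand sides, all initial vectors and each fixed $\beta<(5-\sqrt{17})/4$. On Gaussian matrices of fixed aspect ratio greater than one, the iteration count is therefore bounded independently of the dimension. Finally, we prove that the block selection rule can reproduce any prescribed finite sequence of linearly independent errors and descent directions. It follows that, for $0\le\beta<1$, the method converges on every full-rank problem if and only if $\beta\le(5-\sqrt{17})/4$.
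\end{abstract}

\noindent\textbf{Keywords:} Linear least-squares problem, Block coordinate descent method, Heavy ball method, Worst-case analysis, Smoothed analysis

\section{Introduction}
Column-action methods are a standard tool for the linear least-squares problem
\begin{equation}\label{ls}
\min_{x\in\R^n}\|b-Ax\|
\end{equation}
when a factorization of $A$ is too expensive. Throughout, $A\in\R^{m\times n}$ has full column rank, $x_\star=A^\dagger b$ is the solution, and $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$.

\subsection{The coordinate and block coordinate descent methods}
Leventhal and Lewis \cite{LL} proved linear convergence of randomized coordinate descent, and Bai and Wu \cite{BW} introduced a greedy sampling rule. Greedy block versions were given by Li and Zhang \cite{LZ} and, without pseudoinverses, by Chen and Huang \cite{CH}. Recent bounds for randomly sampled blocks can be found in \cite{XY}.

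In 2024, Tan, Deng, Qiu and Guo \cite{TDQG} proposed the mADBCD method. Its block $\tau_k$ consists of the entries of $A^T(b-Ax^{(k)})$ whose squares reach the mean square, and its update contains Polyak's momentum term \cite{P} with a constant parameter $\beta$. Their main result \cite[Theorem 3.1]{TDQG}, read with a bound that is uniform in $k$, is as follows. Suppose that
\begin{equation}\label{alpha}
\alpha_k:=\frac{|\tau_k|\,\sigma_{\min}^2(A)}{n\,\sigma_{\max}^2(A_{\tau_k})}\ge\alpha\quad\text{for all }k,
\qquad 4\beta^2+(4-3\alpha)\beta<\alpha .
\end{equation}
Then $\|A(x^{(k)}-x_\star)\|^2=O(q_0^k)$, where $q_0<1$ is the positive root of
\begin{equation}\label{q0}
q_0=\gamma_1+\gamma_2/q_0,\qquad \gamma_1=(1+3\beta)(1-\alpha)+2\beta^2,\qquad \gamma_2=\beta+2\beta^2 .
\end{equation}
A block may be a single index, so the value of $\alpha$ known in advance is of order $1/n$ even for well-conditioned matrices. Both the admissible momentum and the guaranteed rate then deteriorate with $n$. In contrast, the iteration counts reported for Gaussian matrices of fixed aspect ratio \cite[Tables 1 and 2]{TDQG} do not grow with $n$.

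\subsection{The heavy ball methods}
The proof in \cite{TDQG} uses a scalar two-term recursion, as do related analyses of randomized and greedy methods with momentum \cite{LR,HX}. Methods that choose the momentum adaptively are studied in \cite{ZHSX,JKY}; these are different iterations.

For constant momentum, the strongest applicable result we know is due to Cortild and Peypouquet \cite{CP}. Their analysis includes the iteration
\[
y_{k+1}=(1-t)\bigl(y_k+a(y_k-y_{k-1})\bigr)+tT_ky_k
\]
with quasi-nonexpansive $T_k$, under the conditions $a<1$ and $ta(1+a)<(1-a)^2$. The errors of mADBCD satisfy this recursion with reflections $T_k$, $t=1/2$ and $a=2\beta$. The conditions then become
\[
\beta<\beta_*:=\frac{5-\sqrt{17}}4=0.2192\ldots,
\]
so the sufficiency of this range should be regarded as known. They also give linear rates for quasi-contractive operators and test their condition numerically on plane rotations. This leaves the factor $n$ in place. It also leaves open whether a greedy rule tied to one fixed matrix tolerates more momentum than arbitrary operators do.

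In this paper we prove three results for the unmodified mADBCD method.
\begin{enumerate}
\item We replace $q_0$ by a factor $q(\alpha,\beta)$ that is strictly smaller whenever $\beta>0$. It is less than one exactly when $4\beta(1-\alpha)<(1-\beta)^2(1+2\beta)$. We only require $\alpha$ to bound from below the squared cosine of the angle between the error and the block step. Under this weaker hypothesis the factor is optimal (Theorems \ref{thm:rate} and \ref{thm:sharp}).
\item We remove the factor $n$ from the rate, for all $\beta<\beta_*$, under a spreading condition on $A$. The condition holds with high probability for a Gaussian perturbation of any matrix (Theorems \ref{thm:free} and \ref{thm:gauss}). Some condition is necessary (Example \ref{ex:slow}).
\item For every $\beta\in(\beta_*,1)$ we construct a nonsingular matrix on which the method diverges exponentially from $x^{(0)}=x^{(1)}=0$. Thus the method converges on all problems if and only if $\beta\le\beta_*$ (Theorem \ref{thm:div}). The construction rests on an interpolation theorem for the selection rule (Theorem \ref{thm:interp}).
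\end{enumerate}
The main new ingredients are the interpolation theorem and Lemma \ref{lem:window}. Several other tools are borrowed. Quadratic Lyapunov functions for momentum methods are standard \cite{LRP}, and the use of interpolation to produce worst cases follows \cite{THG}. Cyclic heavy ball trajectories are analysed by Fourier modes in \cite{GTD}. The device of starting a growing trajectory from rest by adding a decaying coordinate is due to Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT}. The perturbation model is that of smoothed analysis \cite{ST}.

Section \ref{sec:2} contains the notation and three lemmas. Section \ref{sec:3} derives the convergence factor, and Section \ref{sec:4} the dimension-free rate. The worst-case examples are built in Section \ref{sec:5}, and Section \ref{sec:6} concludes.

\section{Notation and preliminary results}\label{sec:2}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $s(i)$ for the $i$th entry of $s$, and $e_i$ for the coordinate vectors. The column submatrix of $A$ indexed by $\tau$ is $A_\tau$. For $s\in\R^n$ let $\mu(s)=\|s\|/\sqrt n$. An entry of $s$ is \emph{selected} if $|s(i)|\ge\mu(s)$, and $\eta(s)$ is obtained from $s$ by setting the other entries to zero. A vector is \emph{flat} if all its entries have the same modulus. We denote by $\hat s$ the flat vector $\mu(s)\operatorname{sign}(s)$, where $\operatorname{sign}(0)=1$. We always assume $0\le\beta<1$ and put
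\[
D=1-5\beta+2\beta^2,
\]
which has the same sign as $\beta_*-\beta$.

\medskip\noindent
\textbf{The mADBCD method} \cite{TDQG}\textbf{.} Start from $x^{(0)}=x^{(1)}$. Let $s_k=A^T(b-Ax^{(k)})$, let $\tau_k$ index its selected entries, and put $\eta_k=\eta(s_k)$. The iteration is
\[
x^{(k+1)}=x^{(k)}+\frac{\eta_k^Ts_k}{\|A\eta_k\|^2}\,\eta_k+\beta(x^{(k)}-x^{(k-1)}),\qquad k\ge1 .
\]
If $s_k=0$, then $x^{(k)}=x_\star$ and one may stop. For the analysis we continue with a zero block step.

Let $y_k=A(x_\star-x^{(k)})$ and $v_k=y_k-y_{k-1}$. Then $s_k=A^Ty_k$, and $\|y_k\|=\|x^{(k)}-x_\star\|_{A^TA}$ is the error measured in \cite{TDQG}. If $p_k$ denotes the orthogonal projection of $y_k$ onto $\R A\eta_k$, then
\begin{equation}\label{rec}
y_0=y_1,\qquad y_{k+1}=y_k-p_k+\beta(y_k-y_{k-1}),\qquad \|p_k\|^2=\ip{p_k}{y_k}\qquad(k\ge1).
\end{equation}
We put $\omega_k=\|p_k\|^2/\|y_k\|^2$, with $\omega_k=1$ if $y_k=0$. The first lemma is contained in the proof of \cite[Theorem 3.1]{TDQG}.

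\begin{lemma}\label{lem:angle}
For $k\ge1$ we have $\|\eta_k\|\le\sigma_{\max}(A)\|p_k\|$ and $\omega_k\ge\alpha_k\ge1/(n\kappa^2)$.
\end{lemma}
\begin{proof}
We may assume $y_k\ne0$. Then $\|p_k\|=\|\eta_k\|^2/\|A\eta_k\|\ge\|\eta_k\|/\sigma_{\max}(A_{\tau_k})$. Moreover $\|\eta_k\|^2\ge|\tau_k|\|s_k\|^2/n$, $|\tau_k|\ge1$ and $\|s_k\|\ge\sigma_{\min}(A)\|y_k\|$.
\end{proof}

The next lemma shows that the block can carry little mass only when the residual is nearly flat.

\begin{lemma}\label{lem:flat}
For every $s\ne0$ and every flat vector $f$,
\[
\|s-\hat s\|\le\sqrt2\,\|\eta(s)\|,\qquad \|s-\hat s\|_1\le\frac{8\|\eta(s)\|}{\mu(s)}\,\|s-f\| .
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu(s)$, and let $\tau$ index the selected entries. The numbers $s(i)^2-\mu^2$ sum to zero, so
\[
Y:=\sum_i|s(i)^2-\mu^2|=2\sum_{i\in\tau}(|s(i)|-\mu)(|s(i)|+\mu).
\]
The first expression is at least $\|s-\hat s\|^2$ and at least $\mu\|s-\hat s\|_1$. The second is at most $2\|\eta(s)\|^2$ and, by the Cauchy--Schwarz inequality, at most $4\|s-\hat s\|\|\eta(s)\|$. Finally, taking moduli entrywise,
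\[
\|s-\hat s\|\le\bigl\||s|-|f|\bigr\|+\sqrt n\,|\mu(f)-\mu|\le2\|s-f\|.\qedhere
\]
\end{proof}

The last lemma is an energy estimate of the kind used for inertial fixed point iterations \cite{CP}.

\begin{lemma}\label{lem:energy}
Let $\beta\le1/2$ and $W_k=\|y_k\|^2-\beta\|y_{k-1}\|^2+(3\beta-2\beta^2)\|v_k\|^2$. Then, for $k\ge1$,
\[
W_{k+1}\le W_k-D\|v_{k+1}\|^2,\qquad (1-2\beta)\|y_k\|^2\le W_k\le\|y_k\|^2+\|v_k\|^2 .
\]
\end{lemma}
\begin{proof}
From \eqref{rec} and $p_k=\beta v_k-v_{k+1}$ we obtain
\begin{align*}
\|y_{k+1}\|^2-\|y_k\|^2&=-2\|p_k\|^2+\beta\bigl(\|y_k\|^2-\|y_{k-1}\|^2+\|v_k\|^2\bigr)+\|v_{k+1}\|^2,\\
\|p_k\|^2&=(1-\beta)\|v_{k+1}\|^2-\beta(1-\beta)\|v_k\|^2+\beta\|v_{k+1}-v_k\|^2 .
\end{align*}
Hence $W_{k+1}=W_k-D\|v_{k+1}\|^2-2\beta\|v_{k+1}-v_k\|^2$. For the two bounds, write
\[
W_k=(1-\beta)\|y_k\|^2+2\beta\ip{y_k}{v_k}+2\beta(1-\beta)\|v_k\|^2
\]
and use $2|\ip{y_k}{v_k}|\le\|y_k\|^2+\|v_k\|^2$.
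\end{proof}

\section{The mADBCD method and its convergence factor}\label{sec:3}
For $q>\beta$ and $0\le u\le1$ define
\[
\Psi(q,u)=\frac{q(\beta+u)^2}{(q+\beta)^2}+\frac{q\,u(1-u)}{(q-\beta)^2}.
\]
Let $0<\alpha<1$. As $q$ runs over $(\beta,\infty)$, the quantity $\max_{0\le u\le1-\alpha}\Psi(q,u)$ decreases continuously and strictly from $\infty$ to $0$. We denote by $q(\alpha,\beta)$ the point at which it equals $1$.

\begin{theorem}\label{thm:rate}
Let $0<\alpha<1$ and $q=q(\alpha,\beta)$. Suppose that $\omega_j\ge\alpha$ for $1\le j\le k$, as is the case when $\alpha_j\ge\alpha$. Then
\begin{equation}\label{rate}
\|x^{(k+1)}-x_\star\|_{A^TA}^2\le(1+\beta)\Bigl(\frac{q+\beta}{q-\beta}\Bigr)^2q^k\,\|x^{(0)}-x_\star\|_{A^TA}^2 .
\end{equation}
Moreover, $q<1$ if and only if
\begin{equation}\label{region}
4\beta(1-\alpha)<(1-\beta)^2(1+2\beta).
\end{equation}
If $\beta>0$, then $q$ is strictly smaller than the factor $q_0$ in \eqref{q0}.
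\end{theorem}
\begin{proof}
For $\beta=0$ we have $q=1-\alpha$ and $\|y_{j+1}\|^2=(1-\omega_j)\|y_j\|^2$, so assume $\beta>0$. Choose $u_*\in[0,1-\alpha]$ with $\Psi(q,u_*)=1$. Since $\Psi(q,0)\le\beta/4$, we have $0<u_*<1$. Put
\[
\chi=\frac{2q\beta(\beta+u_*)}{(q+\beta)^2},\qquad V_j=\|y_j\|^2-2\chi\ip{y_j}{y_{j-1}}+\beta\|y_{j-1}\|^2 .
\]
The first term of $\Psi(q,u_*)$ is at most $1$, so $\chi^2/\beta\le4q\beta/(q+\beta)^2$. Therefore
\begin{equation}\label{Vbounds}
V_j\ge\Bigl(1-\frac{\chi^2}\beta\Bigr)\|y_j\|^2\ge\Bigl(\frac{q-\beta}{q+\beta}\Bigr)^2\|y_j\|^2,\qquad V_1\le(1+\beta)\|y_0\|^2 .
\end{equation}

Fix $1\le j\le k$, and put $u=1-\omega_j\in[0,1-\alpha]$ and $g=(1+\beta)y_j-p_j$. By \eqref{rec},
\[
y_{j+1}=g-\beta y_{j-1},\qquad \ip g{y_j}=(\beta+u)\|y_j\|^2,\qquad\|g\|^2=\bigl(\beta^2+(1+2\beta)u\bigr)\|y_j\|^2 .
\]
Expanding gives
\begin{align*}
V_{j+1}-qV_j={}&-\beta(q-\beta)\|y_{j-1}\|^2-2\ip{\beta g-\chi(q+\beta)y_j}{y_{j-1}}\\
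&+\|g\|^2-2\chi\ip g{y_j}-(q-\beta)\|y_j\|^2 .
\end{align*}
The first line is at most $\|\beta g-\chi(q+\beta)y_j\|^2/(\beta(q-\beta))$. Hence $V_{j+1}-qV_j\le\ell(u)\|y_j\|^2/(q-\beta)$, where
\[
\ell(u)=q\bigl(\beta^2+(1+2\beta)u\bigr)-4q\chi(\beta+u)+\frac{\chi^2(q+\beta)^2}\beta-(q-\beta)^2 .
\]
We compare this affine function with
\[
\psi(u):=(q-\beta)^2\bigl(\Psi(q,u)-1\bigr)=q\bigl(\beta^2+(1+2\beta)u\bigr)-\frac{4q^2\beta(\beta+u)^2}{(q+\beta)^2}-(q-\beta)^2 .
\]
By the choice of $\chi$ we have $\ell(u)=\psi(u)+4q^2\beta(u-u_*)^2/(q+\beta)^2$, so $\ell$ is the tangent to $\psi$ at $u_*$. On $[0,1-\alpha]$ the function $\psi$ attains its maximum value $0$ at $u_*$. Thus $\ell(u)=\psi'(u_*)(u-u_*)\le0$ on this interval. It follows that $V_{j+1}\le qV_j$, and \eqref{Vbounds} gives \eqref{rate}.

The criterion \eqref{region} follows from the identity
\[
\Psi(1,u)-1=\frac{(1-u)\bigl(4\beta u-(1-\beta)^2(1+2\beta)\bigr)}{(1-\beta^2)^2}.
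\]

For the last assertion, define the complex numbers
\[
w=u_*+\mathrm i\sqrt{u_*(1-u_*)},\qquad z=\frac{q(\beta+u_*)}{q+\beta}+\mathrm i\,\frac{q\sqrt{u_*(1-u_*)}}{q-\beta}.
\]
They satisfy
\begin{equation}\label{root}
|w|^2=\re w=u_*,\qquad |z|^2=q\Psi(q,u_*)=q,\qquad z+\beta/z=\beta+w .
\end{equation}
Since $z$ is not real, $|1-1/z|^2<2+2/q$. Also $-2\re(\bar w/z)\le u_*+1/q$. Consequently
\[
q=|w+\beta(1-1/z)|^2<(1+3\beta)u_*+2\beta^2+\frac{\beta+2\beta^2}q\le\gamma_1+\frac{\gamma_2}q ,
\]
which means that $q<q_0$.
\end{proof}

\begin{remark}\label{rem:univ}
We have $(1-\beta)^2(1+2\beta)-4\beta=(1+\beta)D$. Hence \eqref{region} holds for every $\alpha\in(0,1)$ when $\beta\le\beta_*$. By Lemma \ref{lem:angle}, the method then converges linearly on every problem \eqref{ls}, including at $\beta=\beta_*$.
\end{remark}

\begin{remark}
Condition \eqref{region} admits $\beta=0.3$ for $\alpha\ge0.35$, admits $\beta=0.5$ for $\alpha>0.75$, and admits any $\beta<1$ for $\alpha$ close to $1$. Condition \eqref{alpha} never admits $\beta\ge0.4$. The reduction to \cite{CP} needs $t\ge1/2$ for quasi-nonexpansiveness, and hence $\beta=(1-t)a<1/2$.
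\end{remark}

\section{The mADBCD method and its dimension-free convergence}\label{sec:4}
No bound on a single step can remove the factor $n$. Indeed, for any $A$ one can choose $b$ so that $s_1=(\sqrt2,1,\dots,1)^T$, and then $\tau_1=\{1\}$ and $\omega_1\le2\kappa^2/n$. We show instead that small steps cannot persist. By Lemma \ref{lem:flat} they require nearly flat residuals, and for most matrices a sparse update destroys flatness.

\begin{definition}
Let $0<\nu\le1$. The matrix $A$ is \emph{$\nu$-spreading} if
\[
\|A^TA\xi-f\|_1\ge\nu\sqrt n\,\sigma_{\max}(A)\,\|A\xi\|
\]
for every $\xi\in\R^n$ with at most $\nu^2n$ nonzero entries and every $f\in\R^n$ whose entries take at most eight distinct values.
\end{definition}

\begin{lemma}\label{lem:window}
There is an absolute constant $c_0\in(0,1)$ such that, if $A$ is $\nu$-spreading, every run of the mADBCD method satisfies
\[
\max_{k-2\le l\le k+3}\|v_l\|\ge\frac{c_0\nu}\kappa\,\|y_k\|\qquad(k\ge3).
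\]
\end{lemma}
\begin{proof}
The letter $C$ denotes absolute constants that do not depend on $c_0$, and $c_0$ is taken sufficiently small. Scale $A$ so that $\sigma_{\max}(A)=1$, and put $\varepsilon=c_0\nu$. Suppose that the assertion fails. Since $\|s_k\|\ge\|y_k\|/\kappa$, we may scale the run so that $\|s_k\|=1$ and
\[
\|s_l-s_{l-1}\|\le\|v_l\|<\varepsilon\qquad(k-2\le l\le k+3).
\]
Put $a_l=\|p_l\|$. For $|l-k|\le2$ we have $|\|s_l\|-1|\le2\varepsilon$. By Lemma \ref{lem:angle} and $p_l=\beta v_l-v_{l+1}$, we also have $0<\|\eta_l\|\le a_l\le2\varepsilon$. Hence $|\tau_l|\le n\|\eta_l\|^2/\|s_l\|^2\le\nu^2n$, and Lemma \ref{lem:flat} gives
\begin{equation}\label{near}
\|s_l-\hat s_l\|\le\sqrt2\,a_l,\qquad\|s_l-\hat s_l\|_1\le C\varepsilon\sqrt n\,\|s_l-f\|\quad\text{for every flat }f .
\end{equation}

\emph{Step 1: the block step is much smaller than the momentum.} Let $|l-k|\le1$. We have
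\[
A^Tp_l=(1+\beta)s_l-s_{l+1}-\beta s_{l-1},
\]
and the entries of $f_l:=(1+\beta)\hat s_l-\hat s_{l+1}-\beta\hat s_{l-1}$ take at most eight values. Since $p_l$ is a multiple of $A\eta_l$, the spreading property yields
\begin{equation}\label{spread}
\nu\sqrt n\,a_l\le\|A^Tp_l-f_l\|_1\le2\|s_l-\hat s_l\|_1+\|s_{l+1}-\hat s_{l+1}\|_1+\beta\|s_{l-1}-\hat s_{l-1}\|_1 .
\end{equation}
Write $s_{l-1}=ts_l+r$ with $r\perp s_l$, and put $d_l=\|r\|=\dist(s_{l-1},\R s_l)$. Then $|t|\le2$ and
\begin{equation}\label{next}
s_{l+1}=(1+\beta-\beta t)s_l-\beta r-A^Tp_l,\qquad\|A^Tp_l\|\le a_l .
\end{equation}
By the first bound in \eqref{near},
\[
\|s_{l-1}-t\hat s_l\|\le Ca_l+d_l,\qquad\|s_{l+1}-(1+\beta-\beta t)\hat s_l\|\le Ca_l+\beta d_l .
\]
Multiples of $\hat s_l$ are flat. Applying the second bound in \eqref{near} to each of the three terms in \eqref{spread}, we obtain $\nu a_l\le C\varepsilon(a_l+\beta d_l)$. Thus
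\begin{equation}\label{small}
a_l\le Cc_0\beta d_l\qquad(|l-k|\le1).
\end{equation}
In particular $\beta d_k>0$. For $\beta=0$ this is already a contradiction.

\emph{Step 2: comparison of consecutive steps.} Computing the area of a parallelogram in two ways gives $d_{l+1}\|s_{l+1}\|=\|s_l\|\dist(s_{l+1},\R s_l)$. By \eqref{next}, the last distance differs from $\beta d_l$ by at most $a_l$. So \eqref{small} implies $\beta d_l/2\le d_{l+1}\le2\beta d_l$ for $l=k-1,k$. Using \eqref{small} again, we get
\begin{equation}\label{E}
E:=\beta a_{k-1}+a_k+a_{k+1}\le Cc_0\beta d_k .
\end{equation}

\emph{Step 3: few entries change sign.} Write $\mu_l=\mu(s_l)$, and let $F$ be the set of indices at which $\hat s_{k-1}$ and $\hat s_k$ have opposite signs. Since $d_k\le\varepsilon$, \eqref{small} gives $\|s_{k+1}-s_k\|\le\beta\varepsilon+a_k\le\beta$. Hence $\mu_{k+1}\le(1+\beta)\mu_k$, and
\[
|f_k(i)|\ge(1+\beta)\mu_k+\beta\mu_{k-1}-\mu_{k+1}\ge\beta\mu_{k-1}\qquad(i\in F).
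\]
On the other hand, $\|f_k\|\le a_k+\|A^Tp_k-f_k\|\le CE$ by \eqref{near}. Therefore $\beta\mu_{k-1}\sqrt{|F|}\le CE$. The vector $\hat s_{k-1}-(\mu_{k-1}/\mu_k)\hat s_k$ has norm $2\mu_{k-1}\sqrt{|F|}$, so
\[
\beta d_k\le\beta\Bigl\|s_{k-1}-\frac{\mu_{k-1}}{\mu_k}s_k\Bigr\|\le C\beta(a_{k-1}+a_k)+2\beta\mu_{k-1}\sqrt{|F|}\le CE .
\]
Together with \eqref{E}, this gives $0<\beta d_k\le Cc_0\beta d_k$, which is false for small $c_0$.
\end{proof}

\begin{theorem}\label{thm:free}
Let $A$ be $\nu$-spreading and $0\le\beta<\beta_*$. Then, for every $b$, every $x^{(0)}$ and every $k\ge0$,
\[
\|x^{(k+1)}-x_\star\|_{A^TA}^2\le2\Bigl(1+\frac{c_0^2D\nu^2}{2\kappa^2}\Bigr)^{-\lfloor k/6\rfloor}\|x^{(0)}-x_\star\|_{A^TA}^2 .
\]
\end{theorem}
\begin{proof}
Put $\delta=c_0^2\nu^2/\kappa^2\le1$. For $k\ge4$, Lemmas \ref{lem:energy} and \ref{lem:window} give
\[
W_{k-3}-W_{k+3}\ge D\sum_{l=k-2}^{k+3}\|v_l\|^2\ge D\max\{\delta\|y_k\|^2,\|v_k\|^2\}\ge\frac{D\delta}2W_k\ge\frac{D\delta}2W_{k+3}.
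\]
So the nonincreasing sequence $(W_k)_{k\ge1}$ is divided by at least $1+D\delta/2$ every six steps. Finally, $W_1=(1-\beta)\|y_0\|^2$, $W_{k+1}\ge(1-2\beta)\|y_{k+1}\|^2$ and $(1-\beta)/(1-2\beta)\le2$.
\end{proof}

Every matrix is trivially $\nu$-spreading when $\nu^2<1/n$, which recovers $O(n\kappa^2)$ iterations per digit. A random perturbation gives much more.

\begin{theorem}\label{thm:gauss}
There are absolute constants $c_1,c,C>0$ with the following property. Let $A_0\in\R^{m\times n}$, $m\ge n$, be arbitrary. Let $A=A_0+\sigma G$, where $\sigma>0$ and $G$ has independent standard normal entries, and put
\[
\lambda=\frac{\sigma\sqrt n}{\|A_0\|+3\sigma\sqrt m}.
\]
With probability at least $1-Ce^{-cn}$, the matrix $A$ has full column rank and is $c_1\lambda$-spreading. On this event, for all $b$, $x^{(0)}$, $\beta\in[0,\beta_*)$ and $\epsilon\in(0,1)$, the mADBCD method reduces $\|x^{(k)}-x_\star\|^2_{A^TA}$ by the factor $\epsilon$ within
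\[
\frac{C\kappa^2}{D\lambda^2}\log\frac2\epsilon
\]
iterations, where $\kappa$ is the condition number of $A$.
\end{theorem}
\begin{proof}
We may assume that $\sigma=1$ and, by enlarging $C$, that $n$ is large. Full column rank holds almost surely. We use the following standard fact \cite[Theorem II.13]{DS}: for $t>0$, each of the inequalities
\begin{equation}\label{DS}
\|G\|\le\sqrt m+\sqrt n+t,\qquad\sigma_{\min}(G)\ge\sqrt m-\sqrt n-t
\end{equation}
fails with probability at most $e^{-t^2/2}$. In particular, $\|A\|\le\sqrt n/\lambda$ except with probability $e^{-n/2}$.

Let $c_1\le1/256$, $K=\lfloor c_1^2\lambda^2n\rfloor$ and $N=n-K\ge n/2$. The spreading property is trivial if $K=0$, so let $K\ge1$. For $g\in\R^N$, let $\Phi(g)$ be the $\ell_1$ distance from $g$ to the set of vectors with at most eight distinct entries.

Suppose that $g$ has independent normal entries with variance one and arbitrary means. If $\Phi(g)\le N/64$, then at least $N/2$ entries lie within $1/32$ of one of eight numbers. Hence, for some $i$, the interval $[g(i),g(i)+1/16]$ contains at least $N/16$ entries. Given $g(i)$, the other entries fall in this interval independently, each with probability less than $1/32$. Hoeffding's inequality and a union bound over $i$ give
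\begin{equation}\label{ball}
\mathbb P\{\Phi(g)\le N/64\}\le e^{-c_2n}
\end{equation}
with an absolute constant $c_2>0$.

Fix a set $S$ of $K$ column indices and condition on $A_S$. Choose a $(\lambda/256)$-net of the unit sphere of the range of $A_S$ with at most $(768/\lambda)^K$ points. For each net point $y$, \eqref{ball} applies to $g=A_{S^c}^Ty$. Put $x=K/n\le c_1^2\lambda^2$, so that $768/\lambda\le3/\sqrt x$. The number of pairs $(S,y)$ is at most
\[
(e/x)^K(768/\lambda)^K\le\exp\bigl(nx\log(3e\,x^{-3/2})\bigr)\le e^{c_2n/2},
\]
provided that the absolute constant $c_1$ is small. So, except with probability $e^{-c_2n/2}$, we have $\Phi(A_{S^c}^Ty)\ge n/128$ for all these pairs.

The function $\Phi$ is $\sqrt n$-Lipschitz for the Euclidean norm. If also $\|A\|\le\sqrt n/\lambda$, it follows that $\Phi(A_{S^c}^Ty)\ge n/256$ for every $S$ and every unit vector $y$ in the range of $A_S$. Thus, for $\xi$ with at most $K$ nonzero entries and $f$ with at most eight distinct entries,
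\[
\|A^TA\xi-f\|_1\ge\frac n{256}\|A\xi\|\ge c_1\lambda\sqrt n\,\|A\|\,\|A\xi\| .
\]
This is the spreading property. The iteration bound follows from Theorem \ref{thm:free}.
\end{proof}

\begin{remark}
Take $A_0=0$ and fix $m/n>1$. Then $\lambda^2=n/(9m)$ is constant, and by \eqref{DS} the condition number is bounded except with probability exponentially small in $n$. For each fixed $\beta<\beta_*$ the method therefore needs $O(\log(2/\epsilon))$ iterations. The bound available in advance from \cite{TDQG} is $O(n\log(2/\epsilon))$, and only for $\beta=O(1/n)$. Our result covers the setting of \cite[Table 1]{TDQG}, where $m/n=10$, $\beta\in[0.1,0.2]$, and all five sizes need $12$ or $13$ iterations.
\end{remark}

\section{Worst-case examples}\label{sec:5}
In this section we show that Theorem \ref{thm:free} needs a hypothesis on $A$, and that neither $q(\alpha,\beta)$ nor $\beta_*$ can be improved.

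\begin{example}\label{ex:slow}
Let $n$ be even, $\beta=0$ and $a_j=(1+n^{-j})^{1/2}$ for $1\le j\le n/2$. Choose $A$ and $b$ so that $A^TA$ is block diagonal with blocks
\[
B_j=\begin{pmatrix}2-1/a_j&-1\\-1&2+1/a_j\end{pmatrix},
\]
and so that the $j$th pair of entries of $s_1$ is $(a_j,a_j)$. The eigenvalues of $B_j$ lie in $[2-\sqrt2,2+\sqrt2]$, so $\kappa^2<6$.

Suppose that the first $k-1$ pairs of $s_k$ equal $(1,-1)$ and the others are unchanged, where $k\le n/2$. Then $1+2n^{-k-1}\le\mu(s_k)^2\le a_k^2$, so exactly the $k$th pair is selected. Since $B_k(a_k,a_k)^T=(a_k-1,a_k+1)^T$, the step length is $1$ and this pair becomes $(1,-1)$. By induction, $\|s_k\|^2\ge n\ge\|s_1\|^2/2$ for all $k\le n/2+1$. Hence $\|y_k\|^2\ge\|y_0\|^2/12$ for these $k$, although $\kappa$ is bounded.
\end{example}

\subsection{Interpolation by the block selection rule}
Call $s\ne0$ \emph{separated} if every selected entry satisfies $s(i)^2\ge2\mu(s)^2$. Let $\mu_-(s)<\mu(s)$ be the largest modulus of an unselected entry, or $0$ if there is none. We write $(s,w)$ for the concatenation of two vectors. If $w$ is flat and $\mu(w)<\mu(s)$, then $\mu(w)<\mu((s,w))<\mu(s)$. Consequently, whatever the length of $w$,
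\begin{equation}\label{pad}
w\text{ flat and }\mu_-(s)<\mu(w)<\mu(s)\quad\Longrightarrow\quad\eta((s,w))=(\eta(s),0).
\end{equation}
In this situation $(s,w)$ is separated whenever $s$ is. The signs of $w$ are free, and we use them to prescribe inner products.

\begin{lemma}\label{lem:ext}
Let $s_1,\dots,s_T,h\in\R^n$ and $g_1,\dots,g_T\in\R$, and let $I_1,\dots,I_T\subset(0,\infty)$ be nonempty open intervals. There are flat vectors $w_j$ with $\mu(w_j)\in I_j$ and a vector $w\ne0$, all of the same length, such that $s=(h,w)$ is separated, $\eta(s)=s$, and
\[
\ip s{(s_j,w_j)}=g_j\|s\|^2\qquad(1\le j\le T).
\]
\end{lemma}
\begin{proof}
Put $M=\|h\|^2+1$. For a large even integer $N$ let $\varepsilon=\sqrt{M/N}$, and let $w\in\R^{4N}$ have $N$ entries equal to $\varepsilon$ and $3N$ zero entries. Then $\mu(s)^2\le2M/(4N)=\varepsilon^2/2$. For large $N$, every nonzero entry of $s$ has modulus at least $\varepsilon$. So $s$ is separated and $\eta(s)=s$.

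It remains to achieve $\ip w{w_j}=r_j$, where $r_j=g_j(\|h\|^2+M)-\ip h{s_j}$ does not depend on $N$. If $\mu(w_j)=t$, a choice of signs gives $\ip w{w_j}=\varepsilon tJ$ for any even integer $J\in[-N,N]$. If $r_j=0$, take $J=0$. Otherwise let $t$ range over a fixed compact subinterval of $I_j$ of positive length. The numbers $r_j/(\varepsilon t)$ fill an interval whose length and endpoints have order $\sqrt N$. For large $N$ it contains an admissible $J$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $L\in\R^{n\times T}$ and $\xi_1,\dots,\xi_T\in\R^n$, and suppose that the vectors $L^T\xi_j$ form a basis of $\R^T$. Then there is a nonsingular $A\in\R^{n\times n}$ with $A^T(y,0)=Ly$ for all $y\in\R^T$ and $A\xi_j=(L^T\xi_j,0)$ for all $j$.
\end{lemma}
\begin{proof}
Let the first $T$ rows of $A$ be those of $L^T$, and let the remaining rows be a basis of $\{\xi_1,\dots,\xi_T\}^\perp$. The two identities are immediate. If $Ax=0$, then $x$ lies in the span of the $\xi_j$ and $L^Tx=0$, so $x=0$.
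\end{proof}

From now on we identify $y\in\R^T$ with $(y,0)\in\R^n$ when $A$ is built in this way.

\begin{theorem}\label{thm:interp}
Let $y_1,\dots,y_T$ and $p_1,\dots,p_T$ be any two bases of $\R^T$ with $\ip{p_k}{y_k}>0$ for all $k$, and let $n_0\ge3$. There are $n\ge n_0$ and $L\in\R^{n\times T}$, with first two rows zero, such that each $Ly_k$ is separated and $L^T\eta(Ly_k)$ is a positive multiple of $p_k$. Consequently there is a nonsingular $A\in\R^{n\times n}$ such that $A\eta(A^Ty_k)$ is a positive multiple of $p_k$ for every $k$.
\end{theorem}
\begin{proof}
Put $g_{kj}=\ip{p_k}{y_j}/\ip{p_k}{y_k}$. By induction on $t$ we construct separated vectors $s_1,\dots,s_t$ of a common length, with first two entries zero, such that the $\eta(s_k)$ are linearly independent and
\begin{equation}\label{gram}
\ip{\eta(s_k)}{s_j}=g_{kj}\|\eta(s_k)\|^2\qquad(j,k\le t).
\end{equation}
For $t=1$ take $s_1=e_{n_0}\in\R^{n_0}$. Given $s_1,\dots,s_t$, choose $h$ in the span of the $\eta(s_k)$ with $\ip{\eta(s_k)}h=g_{k,t+1}\|\eta(s_k)\|^2$ for $k\le t$. Apply Lemma \ref{lem:ext} with $g_j=g_{t+1,j}$ and $I_j=(\mu_-(s_j),\mu(s_j))$. Replace $s_j$ by $(s_j,w_j)$, and put $s_{t+1}=(h,w)$. By \eqref{pad}, the old vectors $\eta(s_j)$ are only padded with zeros. Hence \eqref{gram} holds for $t+1$, and linear independence is preserved because $w\ne0$.

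At $t=T$ define $L$ by $Ly_j=s_j$. Then \eqref{gram} says that $L^T\eta(s_k)=\|\eta(s_k)\|^2p_k/\ip{p_k}{y_k}$. Lemma \ref{lem:matrix} supplies $A$.
\end{proof}

Suppose that sequences $(y_k)$ and $(p_k)$ satisfy \eqref{rec}, that $A$ is nonsingular, and that $A\eta(A^Ty_k)$ is a positive multiple of $p_k\ne0$. Then $p_k$ is the projection of $y_k$ onto this direction. So $(y_k)$ is the error sequence of the mADBCD method for $b=y_1$ and $x^{(0)}=x^{(1)}=0$. We use this observation in both proofs below.

\subsection{Sharpness of the convergence factor and of the momentum range}

\begin{theorem}\label{thm:sharp}
Let $\alpha,\beta\in(0,1)$. There is $c=c(\alpha,\beta)>0$ such that, for every sufficiently large $K$, some problem \eqref{ls} with nonsingular $A$ has a run with $y_0\ne0$, with $\omega_k\ge\alpha$ for $1\le k\le K$, and with
\[
\|y_{K+1}\|^2\ge c\,q(\alpha,\beta)^K\|y_0\|^2 .
\]
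\end{theorem}
\begin{proof}
Let $q$, $u=u_*$, $w$ and $z$ be as in \eqref{root}. Consider the complex sequence
\[
\zeta_0=\zeta_1=1,\qquad\zeta_{k+1}=(\beta+w)\zeta_k-\beta\zeta_{k-1}.
\]
Its characteristic roots are $z$ and $\beta/z$, and $|\beta/z|<\sqrt\beta<|z|$. The coefficient of $z^k$ is nonzero because $\beta/z\ne1$. So there is $c>0$ with $|\zeta_{K+1}|^2\ge2cq^K$ for all large $K$.

We now tilt this plane trajectory into $\R^{K+1}$. Let $Je_1=e_2$, $Je_2=-e_1$ and $Je_i=0$ for $i>2$. For $\varepsilon>0$, start from $y_0=y_1=e_1$ and, for $1\le k\le K$, put
\[
p_k=(1-u)y_k-\sqrt{u(1-u)}\,\|y_k\|\,\frac{Jy_k+\varepsilon e_{k+1}}{\|Jy_k+\varepsilon e_{k+1}\|},\qquad y_{k+1}=y_k-p_k+\beta(y_k-y_{k-1}).
\]
By induction, $y_k$ lies in the span of $e_1,\dots,e_k$ and has a nonzero $k$th entry. Thus $Jy_k+\varepsilon e_{k+1}\perp y_k$, and $\|p_k\|^2=\ip{p_k}{y_k}=(1-u)\|y_k\|^2$. As $\varepsilon\to0$, $y_k$ tends to $(\re\zeta_k)e_1+(\operatorname{Im}\zeta_k)e_2$. Fix $\varepsilon$ so that $\|y_{K+1}\|^2\ge cq^K$.

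The vectors $y_1,\dots,y_{K+1}$ form a basis. The vectors $p_1,\dots,p_K$ have the same span as the differences $v_2,\dots,v_{K+1}$, so together with $p_{K+1}:=y_{K+1}$ they also form a basis. Theorem \ref{thm:interp} realizes these $K$ steps as a run of the method, with $\omega_k=1-u\ge\alpha$.
\end{proof}

The matrix in Theorem \ref{thm:sharp} depends on $K$. Divergence on a single matrix requires an infinite trajectory, which we obtain from a growing cycle.

\begin{theorem}\label{thm:div}
For every $\beta\in(\beta_*,1)$ there are a nonsingular matrix $A$, a vector $b$ and a number $\rho>1$ such that the mADBCD method started at $x^{(0)}=x^{(1)}=0$ satisfies
\[
\|x^{(k)}-x_\star\|_{A^TA}\ge\rho^{k-2}\qquad(k\ge2).
\]
Hence, for $0\le\beta<1$, the method converges on every problem \eqref{ls} from every initial vector if and only if $\beta\le\beta_*$.
\end{theorem}
\begin{proof}
By Remark \ref{rem:univ}, only the first assertion needs proof.

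\emph{Step 1: a growing cycle.} Let $R$ be the cyclic shift on $\R^T$ and $H_\rho=(1+\beta)I-\rho R-\beta(\rho R)^{-1}$. In the Fourier basis $H_\rho$ is diagonal, with entries $P(\rho e^{\mathrm i\vartheta})$, where $P(z)=(1-z)(z-\beta)/z$ and $\vartheta\in(2\pi/T)\mathbb Z$. For a real vector $\xi$ with Fourier coefficients $\xi_\vartheta$,
\begin{equation}\label{fourier}
\|H_\rho\xi\|^2-\ip{H_\rho\xi}\xi=\sum_\vartheta|\xi_\vartheta|^2\bigl(|P|^2-\re P\bigr)(\rho e^{\mathrm i\vartheta}).
\end{equation}
At $\rho=1$ the last factor equals $t(D+4\beta t)$ with $t=1-\cos\vartheta$. It is positive at $\vartheta=\pi$. Since $D<0$, it is negative at $\vartheta=\pm2\pi/T$ for a large even $T$, which we fix.

Choose nonzero conjugate-symmetric coefficients $\xi_\vartheta$ for $\vartheta\ne\pi$ whose total contribution to \eqref{fourier} is negative at $\rho=1$. For $\rho$ near $1$ there is then a unique $\xi_\pi>0$ that makes \eqref{fourier} vanish, and it is continuous in $\rho$. Normalize $\xi$ to unit length. At $\rho=1$ we have $R\xi\ne\xi$, so we can fix $\rho>1$ with $r:=\rho\ip{R\xi}\xi<1$.

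Put $\bar y_k=(\rho R)^{k-2}\xi$ and $\bar p_k=H_\rho\bar y_k$. These vectors satisfy the last two relations in \eqref{rec}, and $\bar y_{k+T}=\rho^T\bar y_k$. Any $T$ consecutive $\bar y_k$ form a basis because no $\xi_\vartheta$ vanishes. The same holds for the $\bar p_k$ because $H_\rho$ is invertible. Since $\|\bar y_1\|<\|\bar y_2\|=1$,
\[
\bar\omega:=\|\bar p_2\|^2=\ip{\bar p_2}{\bar y_2}=1-r+\beta\bigl(1-\ip{\bar y_1}{\bar y_2}\bigr)>1-r .
\]
Thus $\theta:=(1-r)/\bar\omega$ lies in $(0,1)$.

Apply Theorem \ref{thm:interp} to one period, with $n_0$ so large that $1+2/(\beta n_0)\le\min\{2,1/\beta\}$. Call the resulting matrix $\bar L\in\R^{n\times T}$, and put $\bar s_k=\bar L\bar y_k$, $\bar\eta_k=\eta(\bar s_k)$ and $\mu_k=\mu(\bar s_k)$. By homogeneity, every $\bar s_k$ is separated and $\bar L^T\bar\eta_k=\bar c_k\bar p_k$, where $\bar c_k=\bar c_{k+T}>0$. We have $\mu_k\to\infty$. After shifting the index and rescaling, which changes neither $r$ nor $\bar\omega$, we may therefore assume that $\|\bar y_2\|=1$ and $\mu_k\ge\mu_2$ for all $k\ge2$.

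\emph{Step 2: a trajectory from rest.} Enlarge $\R^T$ by two orthonormal vectors $f,g$ orthogonal to it. Define $\zeta,\phi,\gamma>0$ by
\[
\zeta=\mu_2/\sqrt\beta,\qquad(1-\beta)\phi^2=\theta\zeta^2/\bar c_2,\qquad\gamma^2=\theta(1-\theta)\bar\omega+\beta(1-\beta)\phi^2 .
\]
Put $y_k=\bar y_k+\beta^{k-2}\phi f$ for $k\ge2$ and $p_k=\bar p_k$ for $k\ge3$. Complete these sequences by
\begin{align*}
p_2&=\theta\bar p_2+(1-\beta)\phi f+\gamma g,\\
p_1&=\beta^{-1}(y_2-y_3-p_2)=\beta^{-1}(\bar y_2-\bar y_3-\theta\bar p_2-\gamma g),\qquad y_0=y_1=y_2+p_1 .
\end{align*}
The recursion in \eqref{rec} holds for $k=1,2$ by definition. It holds for $k\ge3$ because the sequence $\beta^k$ solves the recursion with $p_k=0$. Furthermore,
\[
\ip{p_1}{y_2}=\beta^{-1}(1-r-\theta\bar\omega)=0,\qquad\|p_2\|^2=\theta\bar\omega+(1-\beta)\phi^2=\ip{p_2}{y_2}.
\]
So all of \eqref{rec} holds. The vectors $p_1,\dots,p_{T+2}$ form a basis of $\R^{T+2}$, and $\|y_k\|\ge\rho^{k-2}$ for $k\ge2$. It remains to realize this trajectory by a matrix.

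\emph{Step 3: the steps $k\ge2$.} Let $U=\R^T\oplus\R f$ and $d=e_1+\beta e_2\in\R^n$. Extend $\bar L$ to $L_0:U\to\R^n$ by $L_0f=(\zeta/\phi)d$, so that $L_0y_k=\bar s_k+\beta^{k-2}\zeta d$ for $k\ge2$. The first two entries of $\bar s_k$ are zero. By the choice of $n_0$,
\[
\mu_k^2\le\mu(L_0y_k)^2\le\mu_k^2\min\{2,1/\beta\}.
\]
Since $\bar s_k$ is separated, the selection among the entries $3,\dots,n$ is unchanged. The first entry $\zeta$ of $L_0y_2$ is selected. In all other cases the first two entries have modulus at most $\beta\zeta\le\sqrt\beta\,\mu_k$ and are not selected. Thus the vectors $\eta_k:=\eta(L_0y_k)$ are
\[
\eta_2=\bar\eta_2+\zeta e_1,\qquad\eta_k=\bar\eta_k\quad(k\ge3).
\]
The interval $I_k=(\max\{\mu_-(\bar s_k),\sqrt\beta\,\mu_k\},\mu_k)$ is nonempty, lies in $(\mu_-(L_0y_k),\mu(L_0y_k))$, and satisfies $I_{k+T}=\rho^TI_k$. Put $c_2'=\bar c_2/\theta$ and $c_k'=\bar c_k$ for $k\ge3$. Checking $y\in\R^T$ and $y=f$ separately, and using the definition of $\phi$, we find
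\begin{equation}\label{onU}
\ip{\eta_k}{L_0y}=c_k'\ip{p_k}y\qquad(y\in U,\ k\ge2).
\end{equation}

\emph{Step 4: the first step.} The vectors $\eta_3,\dots,\eta_{T+2}$ are linearly independent and vanish in their first two entries, while $\eta_2$ and $d$ begin with $(\zeta,0)$ and $(1,\beta)$. So all these vectors are linearly independent, and there is $h\in\R^n$ with
\begin{equation}\label{h}
\ip dh=0,\qquad\ip{\eta_k}h=c_k'\ip{p_k}{y_1}\quad(2\le k\le T+2).
\end{equation}
By periodicity, the last identity holds for all $k\ge2$. Apply Lemma \ref{lem:ext} to $h$ and the data $\bar s_j$, $I_j$ and $g_j=\ip{p_1}{\bar y_j}/\|p_1\|^2$, for $2\le j\le T+1$. It gives flat vectors $w_j$ and a vector $s=(h,w)$. Since $y_1\notin U$, we can define a linear map $L$ on $\R^{T+2}$ by
\[
L\bar y_j=(\bar s_j,w_j)\quad(2\le j\le T+1),\qquad Lf=(L_0f,0),\qquad Ly_1=s .
\]

For $k\ge2$, the vector $Ly_k$ consists of $L_0y_k$ followed by a flat vector whose entries have modulus in $I_k$. Hence $\eta(Ly_k)=(\eta_k,0)$ by \eqref{pad}, and $L^T\eta(Ly_k)=c_k'p_k$ by \eqref{onU} and \eqref{h}. For $k=1$ we have $\eta(Ly_1)=s$. Taking inner products with the basis vectors $\bar y_j$, $f$ and $y_1$, and using $\ip dh=0=\ip{p_1}f$, we obtain $L^Ts=\|s\|^2p_1/\|p_1\|^2$.

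Finally, apply Lemma \ref{lem:matrix} to $L$ and the vectors $\eta(Ly_k)$, $1\le k\le T+2$. It gives a nonsingular $A$ for which $A\eta(A^Ty_k)$ is a positive multiple of $p_k$ for these $k$. The same holds for all larger $k$, because $\eta_{k+T}=\rho^T\eta_k$ and $p_{k+T}=\rho^Tp_k$ for $k\ge3$. Thus $(y_k)$ is the error sequence of the method for $b=y_1$.
\end{proof}

\section{Conclusion}\label{sec:6}
We have determined the optimal convergence factor of the mADBCD method under an angle bound, and have shown that $[0,(5-\sqrt{17})/4]$ is the exact range of $\beta\in[0,1)$ for which the method converges on all full-rank problems. Below the endpoint of this range, the factor $n$ in the earlier iteration bound disappears for spreading matrices. These include Gaussian perturbations of arbitrary matrices.

Several questions remain. Our divergent examples have very many columns, so they do not exclude a wider momentum range for fixed $n$ or for random matrices. We have not proved that momentum accelerates the method, as the experiments in \cite{TDQG} suggest. Finally, for Gaussian matrices the bound of Theorem \ref{thm:gauss} contains a factor $m/n$, and we do not know whether it can be removed for highly overdetermined problems.

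\end{document}
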